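# Towards Natural Queries: Agnostic Learning of Decision Trees at Polylogarithmic Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision trees can be learned agnostically in polynomial time with membership queries, but the known algorithms query points far from every training example. Awasthi, Feldman and Kanade proposed allowing only queries close to the examples, and left open whether such queries permit efficient agnostic learning. We show that they do. Under the uniform distribution, we learn size-$s$ decision trees to error $(1+\gamma)\mathrm{OPT}+\varepsilon$ in time $\mathrm{poly}(n,s,1/\varepsilon,1/\gamma)$, with queries that change only $\mathrm{poly}(\log(s/\varepsilon),1/\gamma)$ bits of an example. The result follows from a black-box reduction that localizes any agnostic query learner for a class of shallow trees. For $O(\log n)$-juntas at constant accuracy, radius $O(\log n)$ suffices. If sparse noisy parity is hard, then a radius polynomial in $\log s$ is necessary, and the factor $1+\gamma$ cannot be removed at any radius $n^{o(1)}$.

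## 1 Introduction

Membership queries have a well-known drawback: the queried points look nothing like real data, so labelers answer them poorly [3]. Awasthi, Feldman and Kanade [1] therefore introduced *local* queries, which must lie within a small Hamming distance of a random example. They learned decision trees in this model when the labels come from a tree.

The agnostic case, in which the labels are arbitrary, remained open. Awasthi et al. showed that queries of constant radius do not help at inverse-polynomial accuracy, and left unresolved whether larger radii allow agnostic learning of classes such as decision trees or short parities. The polynomial-time agnostic tree learner of Gopalan, Kalai and Klivans [8] queries at distance $\Theta(n)$. Without queries, polynomial regression [12] takes time $n^{O(\log(s/\varepsilon))}$.

We give a polynomial-time agnostic learner whose radius does not depend on $n$. For every fixed accuracy the radius is $O(\log^3 s)$. The main difficulty is that adversarial labels can make every coordinate look influential, and smoothing all coordinates is not a local operation. Our procedure handles one influential coordinate at a time. It usually reads the coordinate and occasionally averages it out. This seldom disturbs a shallow tree, but it exhausts the noise after polylogarithmically many steps. A boosting argument then produces a hypothesis that needs no queries at prediction time.

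## 2 Related work

The positive results of [1] concern realizable labels or random classification noise. Bary-Weisberg et al. [2] study local queries without distributional assumptions, and Lange and Qiao [14] prove limits on queries in testable learning. Unrestricted agnostic tree learners [7, 8, 11] rest on the Kushilevitz–Mansour algorithm [13], and random-walk learners [9] also compare distant points. The closest precedents for our procedure are the noisy-influence regularity lemma [10] and the tree induction and reconstruction algorithms of Blanc et al. [4, 5, 6]. Like Blanc et al., we split on influential variables and apply the inequality of O'Donnell, Saks, Schramm and Servedio [16]. Following only the path of a given input is an idea from [6]. These methods add noise to all coordinates, which moves a point by about $n/\log s$ bits at constant accuracy. Our boosting step is in the style of [7, 11]. Our lower bound replaces the error-correcting code in the lower bound of [1] with the Poisson sampling scheme of Li and El Gamal [15].

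## 3 Methodology

### 3.1 Preliminaries: agnostic learning with queries

All expectations over $\{\pm1\}^n$ are uniform. Write $\langle g,h\rangle=\mathbb E[gh]$, $\|g\|_1=\mathbb E|g|$, and
$$D_ig(x)=\tfrac12\big(g(x^{i\to1})-g(x^{i\to-1})\big).$$
For a target $f:\{\pm1\}^n\to\{\pm1\}$ and a class $\mathcal C$, let $\mathrm{err}(h)=\Pr[h\ne f]$ and $\mathrm{OPT}=\min_{c\in\mathcal C}\mathrm{err}(c)$. The size of a tree is its number of leaves. Our algorithms need real numbers only to inverse-polynomial precision, and we suppress rounding.

**Definition 1 (Query learner).** A *query learner* for $\mathcal C$ receives $m>0$ and unrestricted oracle access to a function $g:\{\pm1\}^n\to[-1,1]$. It outputs a circuit $h:\{\pm1\}^n\to\{\pm1\}$ that, with probability at least $1-m$, satisfies
$$\langle g,h\rangle\ge\max_{c\in\mathcal C}\langle g,c\rangle-m.$$

Size-$s$ trees have a query learner with running time $\mathrm{poly}(n,s,1/m)$ [7, 8, 11]. Appendix C includes a short proof of this form of the result.

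### 3.2 Query and noise model

The target $f$ is an arbitrary fixed Boolean function. Label errors are thus adversarial and persistent, and they affect both examples and queries.

**Definition 2 ($\rho$-local learner [1]).** A *$\rho$-local learner* draws uniform examples $(x,f(x))$. It may query $f$ at any point within Hamming distance $\rho$ of an example it has drawn. Its output is a circuit with no access to $f$.

### 3.3 Proposed localization

Our basic step approximates, one input at a time, a function that correlates with a given $r$ almost as well as any shallow tree does.

**Definition 3 (Read-or-erase).** Let $r:\{\pm1\}^n\to[-1,1]$, $d\ge1$, $\kappa\in(0,1]$ and $m\in(0,\frac12]$. Set
$$\Lambda=\ln(1+1/m),\qquad \tau=\frac{\kappa}{6d},\qquad K=\Big\lceil\frac{24\Lambda}{\kappa\tau^3}\Big\rceil .$$
On input $y$, the procedure maintains a set $V$ of *read* coordinates and a set $N$ of *erased* coordinates, both initially empty. The other coordinates are *free*. Let $F$ be the function obtained from $r$ by fixing the coordinates in $V$ to $y_V$ and averaging over those in $N$. Let $b=m+\|F\|_1$. Repeat the following at most $K$ times.

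1. Estimate $b$, and $\|D_iF\|_1$ for every free $i$, to within $\tau m/4$.
2. Select the first free $i$ whose estimate is at least $2\tau$ times the estimate of $b$. If there is none, leave the loop.
3. Add $i$ to $N$ with probability $\tau$. Otherwise add it to $V$.

Finally, estimate $\mathbb EF$ to within $\tau m/4$, and output the sign $\sigma(y)\in\{\pm1\}$ of the estimate.

The *seed* of the procedure consists of its coins and the uniform points used for estimation. For a fixed seed, $\sigma$ is a decision tree of depth at most $K$ in the variable $y$.

**Proposition 1 (Guarantee for read-or-erase).** The procedure can be implemented in time $\mathrm{poly}(n,d,1/\kappa,1/m)$ so that it evaluates $r$ only within distance $K=O(d^3\Lambda/\kappa^4)$ of the uniform points in its seed. For every tree $c$ of depth at most $d$,
$$\mathbb E_{\mathrm{seed}}\langle r,\sigma\rangle\ \ge\ \langle r,c\rangle-\kappa\|r\|_1-3m .$$

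*Proof sketch.* An erasure meets the path of $y$ in $c$ with probability at most $\tau d$. Once no coordinate is selected, $F$ has little covariance with any shallow tree. Each erasure lowers an entropy-like potential, while reading preserves it on average, so runs of length $K$ carry little mass. See Appendix A. ∎

**Remark 1 (Relative error).** The main loss is proportional to $\|r\|_1$, and the additive loss $m$ enters the radius only logarithmically. This lets us reach inverse-polynomial error when $\mathrm{OPT}$ is small.

Evaluating $\sigma$ requires new queries, so $\sigma$ cannot be the final hypothesis. The next result removes this dependence.

**Proposition 2 (Every query learner can be localized).** Let $\mathcal C$ be a class of functions with decision-tree depth at most $d$, and let $\mathcal B$ be a query learner for $\mathcal C$. For all $\gamma,\varepsilon,\delta\in(0,1)$, there is a $\rho$-local learner with
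$$\rho=O\big(d^3\gamma^{-6}\log^7(2/\varepsilon)\big)$$
whose output $h$ satisfies, with probability at least $1-\delta$,
$$\mathrm{err}(h)\le(1+\gamma)\mathrm{OPT}+\varepsilon .$$
Its running time is polynomial in $n,d,1/\gamma,1/\varepsilon,\log(1/\delta)$ and the running time of $\mathcal B$ at accuracy $\varepsilon/22$.

*Proof sketch.* We maintain a logistic model $g$ of the labels that can be evaluated anywhere through local queries. Each round runs $\mathcal B$ on $g$ to obtain $h$, and applies read-or-erase to $(f-g)/2$ to obtain $\sigma$. If $h$ is much worse on $f$ than the best concept, moving the model in the direction $\sigma-h$ lowers its loss. Each $\sigma$ is built inside the leaves of the previous ones, so evaluation costs add across rounds instead of multiplying. See Appendix B. ∎

**Remark 2 (Form of the hypothesis).** The output is one of the circuits returned by $\mathcal B$. In particular, the reduction preserves properness.

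### 3.4 Instantiating the framework

**Proposition 3 (Decision trees).** Size-$s$ decision trees can be learned to error $(1+\gamma)\mathrm{OPT}+\varepsilon$, with probability at least $1-\delta$, in time $\mathrm{poly}(n,s,1/\gamma,1/\varepsilon,\log(1/\delta))$ and with radius
$$O\big(\log^3(2s/\varepsilon)\,\log^7(2/\varepsilon)/\gamma^6\big).$$

*Proof sketch.* Truncate the optimal tree at depth $\lceil\log_2(2s/\varepsilon)\rceil$ and apply Proposition 2. See Appendix C. ∎

**Remark 3 (Two regimes).** Let $s=\mathrm{poly}(n)$. For every constant $\varepsilon$, we obtain error $\mathrm{OPT}+\varepsilon$ in polynomial time with radius $O(\log^3n)$. With polylogarithmic radius, we also obtain error $(1+1/\log n)\mathrm{OPT}+1/n$ in polynomial time.

For juntas we can enumerate the decisions to read or erase. This gives the logarithmic radius considered in [1].

**Proposition 4 (Juntas).** The class of $k$-juntas can be properly learned to error $\mathrm{OPT}+\varepsilon$, with probability at least $1-\delta$, in time $(2/\varepsilon)^{O(k)}\mathrm{poly}(n,\log(1/\delta))$ and with radius $3k/\varepsilon^2+1$.

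*Proof sketch.* Branch on whether each influential coordinate belongs to the optimal junta, and erase it if it does not. The correct branch keeps at most $k$ coordinates and erases at most $3k/\varepsilon^2$. See Appendix D. ∎

### 3.5 Sensitivity to the radius and the accuracy

Proposition 3 has a radius that grows with $\log s$, and it loses a factor $1+\gamma$. Both features are necessary under a standard hypothesis.

**Assumption (Sparse noisy parity).** Let $q=q(M)=O(\log M)$ be polynomial-time computable and tend to infinity. No $\mathrm{poly}(M)$-time algorithm distinguishes the following two sources with constant advantage, for all large $M$ and all $J\subseteq[M]$ of size $q$. Both sources output pairs $(z,a)$ with $z$ uniform in $\{\pm1\}^M$. In the first, $a$ equals $\prod_{j\in J}z_j$, flipped with probability $1/4$. In the second, $a$ is an independent uniform sign.

The known algorithms for this problem, such as [17], take time $M^{\Omega(q)}$.

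**Proposition 5 (Limits of locality).** Under the assumption, let $\rho(n)\ge1$ be polynomial-time computable. No polynomial-time $\rho$-local learner for $(\log_2n)$-juntas achieves either of the following with probability $0.9$:

1. error $\mathrm{OPT}+1/60$, when $\rho=o(\sqrt{\log n})$;
2. error $\mathrm{OPT}+1/n$, when $\rho=n^{o(1)}$.

The same holds for size-$n$ trees, which include these juntas.

*Proof sketch.* Partition the cube into random cells, label each cell by a noisy parity sample, and randomize the labels near cell boundaries. The resulting target correlates with a junta, but the whole ball around an example can be simulated from one parity sample. See Appendix E. ∎

## 4 Conclusion and future work

Local queries suffice for efficient agnostic learning of decision trees. Up to a factor $1+\gamma$ in the error, queries of polylogarithmic radius can replace unrestricted queries for every class of polylogarithmic depth.

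Our results concern the uniform distribution, and the lower bounds are conditional. At constant accuracy they place the required radius between $\sqrt{\log n}$ and $\log^3n$ for polynomial-size trees, and between $\sqrt{\log n}$ and $\log n$ for logarithmic juntas. We do not know whether radius $O(\log n)$ suffices for trees. Extending the reduction to DNF formulas would need a new argument, since they need not be close to shallow trees.

## A Full proof of proposition 1

**A covariance bound.** We use the following form of the inequality in [16]. For every real function $F$ and every $\pm1$-valued tree $c$ of depth at most $d$,
$$|\mathrm{Cov}(F,c)|\le d\max_i\|D_iF\|_1. \tag{1}$$
To prove it, let $i_1,\dots,i_p$ be the coordinates that $c$ reads on a uniform $x$. Obtain $x^{(j)}$ from $x^{(j-1)}$ by resampling coordinate $i_j$, starting from $x^{(0)}=x$. The point $x^{(p)}$ is uniform and independent of the leaf reached by $x$. Hence
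$$\mathrm{Cov}(F,c)=\mathbb E\big[c(x)\big(F(x^{(0)})-F(x^{(p)})\big)\big].$$
The first $j-1$ answers determine whether $j\le p$, and if so they determine $i_j$. Given these answers, $x^{(j-1)}$ is uniform, so the $j$-th increment has mean absolute value $\|D_{i_j}F\|_1$. Summing over $j$ proves (1).

**Implementation.** Let $\zeta=\tau m/4$. For a uniform seed point $x$, overwrite $x_V$ by $y_V$ and average $r$ over $\lceil4/\zeta^2\rceil$ resamplings of $N$. This approximates $F(x)$ with mean absolute error at most $\zeta/2$. The same method approximates $D_iF(x)$.

Average these values, or their absolute values, over fresh seed points. By Hoeffding's inequality, polynomially many points make all estimates in a run $\zeta$-accurate with probability at least $1-m$. Each evaluation changes only coordinates in $V\cup N$ and, inside the loop, one more coordinate. This is at most $K$ coordinates.

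When the estimates are accurate, a selected coordinate satisfies
$$\|D_iF\|_1\ge2\tau(b-\zeta)-\zeta\ge\tau b. \tag{2}$$
If no coordinate is selected, every coordinate satisfies
$$\|D_iF\|_1\le2\tau(b+\zeta)+\zeta\le3\tau b. \tag{3}$$

From now on $y$ is uniform. The *history* consists of the randomness used so far and the bits of $y$ read so far. Given the history, $y$ is uniform outside $V$.

**Long runs carry little mass.** Let $F_t$ and $b_t$ be the values after $t$ selections, frozen once the loop ends. Define
$$\psi(v)=(|v|+m)\ln(1+|v|/m)-|v|,\qquad \Psi_t=\mathbb E_x\,\psi(F_t(x)).$$
Then $\psi''(v)=1/(|v|+m)$, and $0\le\psi(v)\le\Lambda|v|$ on $[-1,1]$.

Reading a coordinate preserves $\Psi_t$ and $b_t$ in conditional expectation. Erasing one cannot increase either, by Jensen's inequality. Both sequences are therefore supermartingales.

Suppose that $i$ satisfies (2). Let $v_+$ and $v_-$ be the values of $F_t$ at the two ends of a uniform edge in direction $i$. Erasing $i$ lowers $\Psi_t$ by
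$$\mathbb E\Big[\frac{\psi(v_+)+\psi(v_-)}2-\psi\Big(\frac{v_++v_-}2\Big)\Big]
\ge\mathbb E\,\frac{(D_iF_t)^2}{2(m+|v_+|+|v_-|)}
\ge\frac{\|D_iF_t\|_1^2}{4b_t}\ge\frac{\tau^2b_t}4 .$$
The middle inequality is Cauchy–Schwarz.

Let $G_t$ be the event that at least $t$ selections occur and the first $t$ of them use accurate estimates. The event $G_{t+1}$ is determined before the $(t+1)$-st selected coordinate is read or erased, and erasure has probability $\tau$. Thus
$$\frac{\tau^3}4\sum_{t=0}^{K-1}\mathbb E[b_t\mathbf 1_{G_{t+1}}]\le\Psi_0\le\Lambda\|r\|_1 .$$
For each $t<K$, we also have $\mathbb E[b_K\mathbf 1_{G_K}]\le\mathbb E[b_K\mathbf 1_{G_{t+1}}]\le\mathbb E[b_t\mathbf 1_{G_{t+1}}]$. Therefore
$$\mathbb E[b_K\mathbf 1_{G_K}]\le\frac{4\Lambda\|r\|_1}{\tau^3K}\le\frac\kappa6\|r\|_1. \tag{4}$$

**Erasures preserve correlation.** Let $F,b,V,N$ now denote the final values, and obtain $y'$ from $y$ by resampling $N$. Given the final history, $(y,y')$ is exchangeable. Hence
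$$\mathbb E[F(y)c(y)]=\mathbb E[r(y')c(y)]=\mathbb E[r(y)c(y')].$$
We may toss one erasure coin for each coordinate in advance, independently of $y$. We have $c(y')=c(y)$ unless one of the at most $d$ coordinates on the path of $y$ has an erasure coin that came up. For each fixed $y$, this has probability at most $\tau d$. It follows that
$$\langle r,c\rangle\le\mathbb E[F(y)c(y)]+2\tau d\|r\|_1=\mathbb E[F(y)c(y)]+\frac\kappa3\|r\|_1. \tag{5}$$

**Combining the bounds.** Condition on the final history, and let $\bar F$ be the mean of $F$. The conditional mean of $r(y)\sigma(y)$ is $\sigma\bar F$. With accurate estimates, $\sigma\bar F\ge|\bar F|-2\zeta$. We bound the conditional mean of $F(y)c(y)-\sigma\bar F$ in three cases.

- If all estimates are accurate and the loop ends early, it is at most $3d\tau b+2\zeta$. This follows from (3) and from (1) applied to the restriction of $c$ by $y_V$.
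- If all estimates are accurate and $K$ selections occur, it is at most $b_K+2\zeta$.
- Otherwise it is at most $2$. This case has probability at most $m$.

Since $\mathbb Eb\le m+\|r\|_1$, these bounds together with (4) and (5) give
$$\langle r,c\rangle-\mathbb E\langle r,\sigma\rangle\le\Big(\frac\kappa3+\frac\kappa2+\frac\kappa6\Big)\|r\|_1+\frac{\kappa m}2+2\zeta+2m\le\kappa\|r\|_1+3m.\qquad∎$$

## B Full proof of proposition 2

Fix an optimal $c\in\mathcal C$. Set
$$m=\varepsilon/22,\qquad \Lambda=\ln(1+1/m),\qquad \kappa=1/\lceil60\Lambda/\gamma\rceil,\qquad T=\kappa^{-2}.$$

**The loss.** For a real function $u$, define
$$\Phi(u)=\mathbb E\ln(1+e^{-fu}),\qquad g_u=\tanh(u/2),\qquad r_u=\frac{f-g_u}2=\frac f{1+e^{fu}} .$$
Put $w=|r_u|$. Pointwise, $w\le-\ln(1-w)=\ln(1+e^{-fu})$, so $\|r_u\|_1\le\Phi(u)$. For $|v|\le1$,
$$\ln(1+e^{-fu-v})-\ln(1+e^{-fu})=\ln\big(1+w(e^{-v}-1)\big)\le w(-v+v^2).$$
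Consequently, for every function $\varphi$ with values in $[-1,1]$,
$$\Phi(u+\kappa\varphi)\le(1+\kappa^2)\Phi(u)-\kappa\langle r_u,\varphi\rangle. \tag{6}$$

**One phase.** A phase starts from a circuit $h$. Let $u_0=\Lambda h$, and let $\mathcal Q_0$ be the tree with a single leaf. For $t=0,\dots,T-1$:

1. Run $\mathcal B$ with accuracy $m$ on $g_{u_t}$, obtaining a circuit $h_t$.
2. Draw and store a fresh seed whose uniform points are training examples. On each leaf of $\mathcal Q_t$, apply read-or-erase with this seed and parameters $d,\kappa,m$ to the restriction of $r_{u_t}$. This defines a function $\sigma_t$ and a refinement $\mathcal Q_{t+1}$ of $\mathcal Q_t$.
3. Set $u_{t+1}=u_t+\frac\kappa2(\sigma_t-h_t)$.

Coordinates erased in one round are free again in the next. At the end of the phase, estimate every $\mathrm{err}(h_t)$ to within $m$ from fresh examples, with total failure probability at most $m$. Return the circuit $h'$ with the lowest estimate.

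**Running time and locality.** The trees $\mathcal Q_t$ are never written down. When $\mathcal B$ asks for $g_{u_t}(y)$, we compute $\sigma_0(y),\dots,\sigma_{t-1}(y)$ in order from the stored seeds. The answers therefore come from one fixed function.

Computing $\sigma_j(y)$ requires $r_{u_j}(z)$ only at points $z$ in the leaf of $\mathcal Q_j$ that contains $y$. All earlier $\sigma_i$ are constant on this leaf, so
$$u_j(z)=\Lambda h(z)+\frac\kappa2\sum_{i<j}\big(\sigma_i(y)-h_i(z)\big).$$
Each value $r_{u_j}(z)$ thus costs one query to $f$ and at most $T$ circuit evaluations, with no recursion. The running time is polynomial.

The point $z$ is obtained from a training example by overwriting the at most $jK$ coordinates fixed by the leaf and changing at most $K$ others. The radius is at most
$$TK=O(d^3\Lambda\kappa^{-6})=O(d^3\Lambda^7\gamma^{-6}).$$

**Progress in one phase.** Write $\Phi_t=\Phi(u_t)$ and $\Delta_t=\mathrm{err}(h_t)-\mathrm{OPT}$. Let $\mathbb E_t$ denote expectation given the earlier rounds. Applying Proposition 1 on each leaf and averaging gives
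$$\mathbb E_t\langle r_{u_t},\sigma_t\rangle\ge\langle r_{u_t},c\rangle-\kappa\Phi_t-3m.$$
Definition 1 gives $\mathbb E_t\langle g_{u_t},c-h_t\rangle\le3m$. Also,
$$\langle r_{u_t},c-h_t\rangle=\Delta_t-\tfrac12\langle g_{u_t},c-h_t\rangle .$$
Together these imply $\mathbb E_t\langle r_{u_t},\sigma_t-h_t\rangle\ge\mathbb E_t\Delta_t-\kappa\Phi_t-5m$. With $\lambda=1+2\kappa^2$, inequality (6) now yields
$$\mathbb E\Phi_{t+1}\le\lambda\,\mathbb E\Phi_t-\frac\kappa2(\mathbb E\Delta_t-5m).$$
Divide by $\lambda^{t+1}$, sum over $t$, and use $\Phi_T\ge0$:
$$\frac\kappa2\sum_{t<T}\lambda^{-t-1}(\mathbb E\Delta_t-5m)\le\Phi_0 .$$
Each weight $\lambda^{-t-1}$ is at least $e^{-2}$, and $\mathbb E\Delta_t\ge\mathbb E\min_j\Delta_j$. Hence
$$\mathbb E\min_j\Delta_j\le5m+2e^2\kappa\Phi_0\le5m+15\kappa\Phi_0 .$$
Since $\Lambda\ge1$, we have $\Phi_0\le\mathrm{err}(h)\ln(1+e^\Lambda)+e^{-\Lambda}\le2\Lambda\,\mathrm{err}(h)+m$. Selecting $h'$ by estimated error costs at most $3m$ in expectation. By the choice of $\kappa$,
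$$\mathbb E\,\mathrm{err}(h')\le\mathrm{OPT}+\frac\gamma2\,\mathrm{err}(h)+9m. \tag{7}$$

**Iteration and confidence.** Start from a constant circuit and run $\lceil\log_2(1/m)\rceil$ phases. Only a circuit passes from one phase to the next, so the radius does not accumulate. By (7), the final expected error is at most
$$\frac{\mathrm{OPT}+9m}{1-\gamma/2}+m\le B:=(1+\gamma)\mathrm{OPT}+19m.$$
If $B\ge1$, there is nothing to prove. Otherwise, Markov's inequality shows that the error is at most $B+m$ with probability at least $m/(B+m)\ge m/2$.

Repeat the whole algorithm $O(m^{-1}\log(2/\delta))$ times, estimate all resulting errors to within $m$, and return the best circuit. With probability at least $1-\delta$, its error is at most $B+3m=(1+\gamma)\mathrm{OPT}+\varepsilon$. ∎

## C Full proof of proposition 3

We first recall why a query learner exists, following the approach of [7, 11]. Given queries to a $[-1,1]$-valued function, the algorithm of [13] returns a sparse vector that approximates all its Fourier coefficients to within $\xi$. It succeeds with probability $1-\delta$ in time $\mathrm{poly}(n,1/\xi,\log(1/\delta))$.

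Let $g$ be the input and put $\xi=m/(3s+3)$. Maintain a function $u$, initially zero, and let $p$ be $u$ clipped to $[-1,1]$. Estimate $\langle g-p,\varphi\rangle$ to within $\xi$ for all signed parities $\varphi$, using [13], and for $\varphi=-\mathrm{sign}(u)$, by sampling. If some estimate is at least $2\xi$, replace $u$ by $u+\xi\varphi$ and repeat. Otherwise output $h=\mathrm{sign}(u)$. Choose the confidence so that all estimates are accurate with probability at least $1-m$.

Let $H(v)=v^2/2$ for $|v|\le1$, and $H(v)=|v|-1/2$ otherwise. The potential $\mathbb E[H(u)-gu]$ starts at $0$ and is at least $-1/2$. Since $H'$ is the 1-Lipschitz clipping map, each update lowers it by at least $\xi^2/2$. There are thus at most $\xi^{-2}$ updates, and $h$ has a polynomial-size circuit.

The Fourier coefficients of a size-$s$ tree $c$ have absolute values summing to at most $s$. At termination,
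$$\langle g,c\rangle\le\langle p,c\rangle+3s\xi\le\langle p,h\rangle+3s\xi\le\langle g,h\rangle+3(s+1)\xi=\langle g,h\rangle+m.$$

Finally, truncating a size-$s$ tree at depth $d=\lceil\log_2(2s/\varepsilon)\rceil$ changes it on at most an $s2^{-d}\le\varepsilon/2$ fraction of inputs. Apply Proposition 2, with accuracy $\varepsilon/2$, to trees of size at most $s$ and depth at most $d$. ∎

## D Full proof of proposition 4

Let $\theta=\varepsilon^2/(3k)$. Let $f_N$ denote $f$ averaged over the coordinates in $N$. For $i\notin N$, put
$$I_i(N)=\mathbb E(D_if_N)^2=\sum_{S\ni i,\ S\cap N=\emptyset}\hat f(S)^2 .$$
Let $x'$ and $x''$ be independent resamplings of $N$ in one uniform example. Then $D_if(x')D_if(x'')$ is an unbiased estimate of $I_i(N)$, and computing it needs radius $|N|+1$.

Explore pairs $(V,N)$, starting from $(\emptyset,\emptyset)$. At each pair, record $V$ and estimate $I_i(N)$ to within $\theta$ for every $i\notin V\cup N$. If some estimate is at least $2\theta$, take the first such $i$ and explore both $(V\cup\{i\},N)$ and $(V,N\cup\{i\})$. Discard pairs with $|V|>k$ or $|N|>R:=\lfloor1/\theta\rfloor$. The radius is at most $R+1$, and the number of pairs is at most
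$$(R+k+1)\sum_{j\le k}\binom{R+k}j=(2/\varepsilon)^{O(k)}.$$

Condition on all estimates being accurate, which we arrange with probability $1-\delta/2$. Let $J$ be the variable set of an optimal junta, and follow the branch that adds $i$ to $V$ exactly when $i\in J$. Each addition to $N$ lowers $\mathbb Ef_N^2$ by $I_i(N)\ge\theta$, so this branch is never discarded. At its end, $V\subseteq J$, $N\cap J=\emptyset$, and
$$\mathbb E\big(\mathbb E[f\mid x_J]-\mathbb E[f\mid x_V]\big)^2\le\sum_{i\in J\setminus V}I_i(N)\le3k\theta=\varepsilon^2 .$$

The least error of a junta on a set $U$ is $\frac12\big(1-\|\mathbb E[f\mid x_U]\|_1\big)$. Some junta on a recorded set therefore has error at most $\mathrm{OPT}+\varepsilon/2$. Minimize the empirical error over all juntas on recorded sets, by taking a majority vote in each cell. By Hoeffding's inequality and a union bound, $O\big((2^k+k\log(2/\varepsilon)+\log(1/\delta))/\varepsilon^2\big)$ examples make the additional loss at most $\varepsilon/2$ with probability $1-\delta/2$. ∎

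## E Full proof of proposition 5

Given a parity instance of dimension $M$, let $n=M^2$ and $\rho=\rho(n)$. In both cases $\rho\le M^{1/8}$ for large $M$. We choose $q$ and an odd integer $D$ with $qD\le\log_2n$ at the end.

Split the first $MD$ coordinates into $M$ blocks of size $D$, and let $\Sigma_j(y)$ be the sum of block $j$. Define a distribution on $z\in\{\pm1\}^M$ by
$$P(z\mid y)=\prod_{j=1}^M\frac1{1+\exp(-z_j\Sigma_j(y)/(4\rho))}.$$
Changing $\rho$ bits of $y$ changes $\ln P(z\mid y)$ by at most $1/2$. If $y$ is uniform, then $z$ is uniform by symmetry. To sample $y$ given $z$, draw a pair $(y,z')$ from this joint law and negate every block $j$ with $z'_j\ne z_j$. Put
$$\beta=\mathbb E\big|\tanh(\Sigma_1/(8\rho))\big|\ge\frac1{9\rho},\qquad\theta=\frac{\beta^q}{2e}.$$
Our parameters will satisfy $\theta\ge1/\mathrm{poly}(n)$.

**A random target.** Take a rate-one Poisson process of times $t>0$, and mark each point with an independent sample $(z,a)$ from the source. The *score* of this point at $y$ is $t/(2^MP(z\mid y))$. The point of least score is the *winner* at $y$. Call $y$ *active* if every other score exceeds $e$ times the winner's score. Let $f(y)$ be the winner's label $a$ if $y$ is active, and an independent uniform sign otherwise.

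For fixed $y$, the Poisson mapping theorem shows that the scores form a rate-one process. The marks are independent of each other and of the scores, with $z\sim P(\cdot\mid y)$. The ratio of the first two scores is uniform on $(0,1)$, so $y$ is active with probability $1/e$. Under the parity source, the $qD$-junta $c(y)=\prod_{j\in J}\mathrm{sign}\,\Sigma_j(y)$ therefore satisfies
$$\mathbb E\langle f,c\rangle=\frac1e\cdot\frac12\cdot\beta^q=\theta. \tag{8}$$

**Simulating one ball.** Let $y$ be within distance $\rho$ of $x$. The ratio of two scores changes by a factor of at most $e$ between $x$ and $y$. Hence, if $y$ is active, its winner is also the winner at $x$. Moreover, a point whose score at $x$ exceeds $e^2$ times the winning score cannot affect whether $y$ is active.

Except with probability $e^{-M/e^2}$, the active points in the ball are thus determined by the Poisson points in
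$$R_x=\{(t,z):t\le M2^MP(z\mid x)\},$$
and only the winner's label is needed.

The simulator draws one source sample $(z,a)$ and samples $x$ given $z$. It generates rate-one scores up to $M$ and gives the first of them the mark $(z,a)$. The others receive independent vectors from $P(\cdot\mid x)$. It answers queries at inactive points with fresh signs, which it stores. Except with probability $e^{-\Omega(M)}$, it generates at most $2M$ scores.

**Different balls are nearly independent.** We have $(\sqrt{1+v}+\sqrt{1-v})/2\le1-v^2/8$ for $|v|\le1$. For independent uniform $x,x'$, the expected intensity of $R_x\cap R_{x'}$ is therefore at most
$$M\,\mathbb E\sum_z\sqrt{P(z\mid x)P(z\mid x')}\le M(1-\beta^2/8)^{2M}\le Me^{-M\beta^2/4}=e^{-M^{\Omega(1)}}.$$
The Hamming balls around $x$ and $x'$ intersect with probability $e^{-\Omega(n)}$.

For examples $x_1,\dots,x_Q$, take independent Poisson processes, one for each example. Build a single process by using the $i$-th process on $R_{x_i}\setminus\bigcup_{j<i}R_{x_j}$, and an independent process elsewhere. Unless a point falls in an overlap, the single process agrees with the $i$-th on all of $R_{x_i}$.

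For $Q=\mathrm{poly}(M)$, independently simulated balls are consequently within total variation distance $e^{-M^{\Omega(1)}}$ of the balls of one random target $f$. Taking $Q=2$ also gives $\mathrm{Var}\langle f,c\rangle\le e^{-M^{\Omega(1)}}$. By (8) and Chebyshev's inequality, $\langle f,c\rangle\ge0.9\theta$ with probability $1-o(1)$.

**The distinguisher.** Suppose that a polynomial-time $\rho$-local learner achieves error $\mathrm{OPT}+\varepsilon$ with $\varepsilon\le\theta/10$. Run it on the simulator to obtain $h$. Estimate the correlation of $h$ with the labels of $O(\theta^{-2})$ fresh simulated examples.

Under the parity source, $\langle f,h\rangle\ge0.9\theta-2\varepsilon\ge0.7\theta$ with probability $0.9-o(1)$. Under the random source, the fresh simulated labels are uniform and independent of $h$ and of the fresh points. Comparing the estimate with $\theta/3$ distinguishes the sources in polynomial time.

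**Parameters for part 1.** Let $q=\lfloor(\log_2n/\rho^2)^{1/4}\rfloor$, which tends to infinity, and let $D$ be the largest odd integer at most $(\log_2n)/q$. Every value of $\Sigma_1$ has probability $O(D^{-1/2})$, so
$$1-\beta\le2\,\mathbb Ee^{-|\Sigma_1|/(4\rho)}=O(\rho/\sqrt D)=O(q^{-3/2}).$$
Thus $\theta\to1/(2e)>1/6$, and $\varepsilon=1/60$ is at most $\theta/10$ for large $n$.

**Parameters for part 2.** Let $D=1$ and $q=\lfloor\ln n/(2\ln(9\rho))\rfloor$, which again tends to infinity. Then $\theta\ge n^{-1/2}/6$, and $\varepsilon=1/n$ is at most $\theta/10$ for large $n$.

In both cases the distinguisher contradicts the assumption. ∎
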